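\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{myteo}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{myexe}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\overline{\Lambda}}
\newcommand{\bR}{\overline{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Packing Radius of a Poset Code and Vector Partitions: Bounds in Terms of the Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Oliveira and Firer showed that, in a poset metric, a vector whose support generates an ideal $P$ of size $n$ has packing radius $R(P)=n/2+\Lambda^*(P)/2-1$, where $\Lambda^*(P)$ is a minimum over exponentially many partitions. We replace $\Lambda^*(P)$ by a semidefinite relaxation $\bL(P)$ and determine how much is lost. The answer depends on the frequency $k$ of $P$, the largest number of maximal elements above a single element.

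In the first part we prove that if $\bL(P)\le\eps n$, for a fixed $\eps<1/2$, then $R(P)+1\le(1-k^{-\eps/(1-\eps)-o(1)})n$ as $k\to\infty$. A uniform version of this bound shows that $R(P)+1$ can be approximated in polynomial time within the factor $2-(2-o(1))\ln\ln k/\ln k$.

In the second part we show that, for this relaxation, the exponent $\eps/(1-\eps)$ and the coefficient $2$ of $\ln\ln k/\ln k$ are optimal. Assuming the Small-Set Expansion Hypothesis, we also show that the factor $2-c\ln\ln k/\ln k$ is NP-hard to achieve for every $c>4\ln2$ and all large $k$.
\end{abstract}

\begin{IEEEkeywords}
Poset codes, packing radius, semidefinite programming, hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

The packing radius of a code is the largest weight up to which all errors can be corrected. In the Hamming metric, a code of minimum distance $d$ has packing radius $\lfloor(d-1)/2\rfloor$. In the poset metrics of Brualdi, Graves and Lawrence \cite{bgl}, the minimum distance gives only
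\[ \frac d2\le R+1\le d , \]
and it determines the packing radius $R$ of every code only when the poset is hierarchical \cite{mpf}.

The general case was treated by D'Oliveira and Firer \cite{df}. Their main result is that a vector whose support generates an ideal $P$ of size $n$ has packing radius
\[ R(P)=\frac n2+\frac{\Lambda^*(P)}2-1 , \]
where $\Lambda^*(P)$ is the least discordancy of a partition of the maximal elements of $P$. They evaluate it by a search that is exponential in the worst case. Later bounds compare the poset with hierarchical ones \cite{pf}. We look for a formula of the same shape that can be evaluated in polynomial time and has a guaranteed accuracy.

The closest results concern graphs. Bhangale et al.\ \cite{bicov} study the covering of the edges of a graph by two small sets of vertices, which is essentially the same partitioning problem, and obtain a factor of the form $2-\Theta(1/k)$ for constant degree $k$. With no bound on the degree, they rule out constant factors below $2$ under a strong form of the Unique Games Conjecture. A result of Manurangsi on hypergraph bisection \cite{man18} gives the same conclusion under the Small-Set Expansion Hypothesis (SSEH). The methods for vertex separators of relative size $\eps$ are informative when $\eps\log k$ is small \cite{lrv}, or when $\eps\sqrt{\log n}$ is small \cite{fhl}; the latter remains the better tool for very large $k$. Recently, Manurangsi \cite{man26} rounded a semidefinite program for balanced bicliques, with an exponent that is specified up to a constant factor.

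We define a semidefinite relaxation $\bL(P)\le\Lambda^*(P)$ and divide its study in two parts. Throughout, $k$ bounds the number of maximal elements above any element of $P$.

The first part is an upper bound (Theorem \ref{t:main}). For fixed $\eps<1/2$ and $k\to\infty$,
\[ \bL(P)\le\eps n\quad\Longrightarrow\quad R(P)+1\le\left(1-k^{-\frac{\eps}{1-\eps}-o(1)}\right)n . \]
No bound of this kind holds for $\eps>1/2$. The partition comes from a Gaussian projection, as in the algorithms for coloring \cite{kms} and vertex cover \cite{hal}. Those algorithms need one large set, which a first moment argument provides. We need two large sets from the same projection, a difficulty also met in \cite{man26}. We overcome it, with no loss in the exponent, by a fixed point argument.

The second part consists of lower bounds. The exponent above is optimal (Theorem \ref{t:gap}). Under SSEH, it is NP-hard to do better than a second explicit exponent, which is asymptotic to $\eps/(2\ln2)$ for small $\eps$ (Theorem \ref{t:hard}).

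Together, the two parts show that the relaxed formula determines $R(P)+1$ within a worst-case factor of exactly
\[ 2-(2+o(1))\frac{\ln\ln k}{\ln k} \]
(Theorem \ref{t:ratio}). The same expression is known for vertex cover in graphs of degree $k$ \cite{hal,aks}. If SSEH holds and $\mathrm P\ne\mathrm{NP}$, no polynomial time algorithm can raise the coefficient $2$ above $4\ln2\approx2.77$. We do not close the gap between these two constants.

\section{Preliminaries}

\subsection{The Poset Metric}

Let $P=([n],\preceq)$ be a poset. For $X\subseteq P$, the ideal $\langle X\rangle$ consists of the elements $i$ such that $i\preceq x$ for some $x\in X$. We regard it as a poset with the induced order. The $P$-distance on $\mathbb F_q^n$ is
\[ d_P(v,v')=|\langle\supp(v-v')\rangle| . \]
The packing radius $R_{d_P}(\mathcal C)$ of a code $\mathcal C$ is the largest integer $r$ for which the balls of radius $r$ around the code-words are pairwise disjoint. The packing radius of a vector $v\ne0$ is that of the code $\{0,v\}$.

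\subsection{The Poset Partition Problem}

Let $M_P$ be the set of maximal elements of $P$. For a partition $(A,B)$ of $M_P$, in which a part may be empty, the weight and the discordancy are
\[ \omega^\vee(A,B)=\max\{|\langle A\rangle|,|\langle B\rangle|\},\qquad
\Lambda(A,B)=\big||\langle A\rangle|-|\langle B\rangle|\big|+|\langle A\rangle\cap\langle B\rangle| . \]
We write $R(P)+1$ for the least weight and $\Lambda^*(P)$ for the least discordancy.

\begin{myteo}[D'Oliveira and Firer {\cite[Proposition 1, Theorems 2 and 5]{df}}]\label{t:df}
The packing radius of a linear code is the least packing radius of its nonzero words, and the packing radius of $v$ is $R(\langle\supp v\rangle)$. For every poset $P$ of size $n$,
\[ R(P)=\frac n2+\frac{\Lambda^*(P)}2-1 . \]
\end{myteo}

\begin{mydef}
The \textbf{frequency} of $P$ is the largest value of $|\{x\in M_P:i\preceq x\}|$ over $i\in P$. An element $i$ is \textbf{private} to $A\subseteq M_P$ if every maximal element $x\succeq i$ lies in $A$. The number of such elements is denoted by $\mathrm{pr}(A)$.
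\end{mydef}

The elements outside $\langle B\rangle$ are those private to $A$, and therefore
\begin{equation}\label{e:priv}
\omega^\vee(A,B)=n-\min\{\mathrm{pr}(A),\mathrm{pr}(B)\} .
\end{equation}

\begin{myexe}
Frequency one is the disjoint ideals case of \cite{df}. It is the classical partition problem for integers with sum $n$, so dynamic programming solves it in time polynomial in $n$.

Frequency two is already NP-hard. Take a graph $(V,E)$ with $|V|$ even, and let $V$ be the set of maximal elements. For each edge, put two elements below both of its ends. For each vertex $x$, put $|E|-\deg x$ further elements below $x$ alone. Then $|\langle A\rangle|$ equals $(|E|+1)|A|$ plus the number of edges leaving $A$. The optimum partitions are thus the minimum bisections, which are NP-hard to find \cite{gjs}.
\end{myexe}

\section{The Vector Discordancy of a Poset}

A partition gives a sign to each maximal element and to each private element. We relax it by allowing vectors in place of signs.

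\begin{mydef}
A \textbf{vector partition} of $P$ consists of unit vectors $u_x$, for $x\in M_P$, and vectors $w_i$, for $i\in P$, in a Euclidean space, such that
\[ u_x\cdot w_i\ge\|w_i\|^2\ \text{ whenever } i\preceq x,\qquad\qquad \sum_{i\in P}w_i=0 . \]
Its discordancy is $\sum_i(1-\|w_i\|^2)$. The least possible value is the \textbf{vector discordancy} $\bL(P)$, and we put
\[ \bR(P)=\frac n2+\frac{\bL(P)}2-1 . \]
\end{mydef}

The constraints force $\|w_i\|\le1$. They are linear in the Gram matrix of the vectors, as is the objective, so $\bL(P)$ is the value of a semidefinite program of polynomial size. As is customary, we ignore the numerical error in solving it. The error is harmless here: shortening the $w_i$ slightly restores the inequalities, and the equation is used only in Lemma \ref{l:pairs}, which has room for a small error.

\begin{mypro}\label{p:low}
For every poset, $0\le\bL(P)\le\Lambda^*(P)$, and so $\bR(P)\le R(P)$.
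\end{mypro}

\begin{proof}
Take an optimum partition $(A,B)$ and let $m=n-R(P)-1$. Put $u_x=1$ on $A$ and $u_x=-1$ on $B$. By \eqref{e:priv} we can put $w_i=1$ on $m$ elements private to $A$, $w_i=-1$ on $m$ elements private to $B$, and $w_i=0$ elsewhere. The discordancy is $n-2m=\Lambda^*(P)$.
\end{proof}

We want a converse: a small vector discordancy should keep $R(P)$ away from $n$. The next example shows that this cannot extend beyond $\bL(P)=n/2$.

\begin{myexe}\label{x:half}
Let $k\ge2$. Take the two-element subsets of $\{0,\dots,k\}$ as maximal elements. Add $k+1$ large groups of equal size, the group $r$ lying below the subsets that contain $r$. The frequency is $k$. Any two non-maximal elements have a common upper bound, so \eqref{e:priv} gives
\[ R(P)+1\ge n-\binom{k+1}2 . \]
Let $v_0,\dots,v_k$ be unit vectors with sum zero and mutual inner products $-1/k$. Let $u_{\{r,s\}}$ be the unit vector along $v_r+v_s$. Put $w_i=\sqrt{(1-1/k)/2}\;v_r$ on the group $r$, and $w_i=0$ on the maximal elements. This vector partition shows that
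\[ \bL(P)\le\left(\frac12+\frac1{2k}\right)n+\binom{k+1}2 . \]
\end{myexe}

\section{The Packing Radius of a Poset}

In this section we fix $0<\eta<1/2$ and $0<\eps\le1/2-\eta$, a poset $P$ of size $n$, and a vector partition with discordancy at most $\eps n$. We put
\[ \beta=\frac\eta{20},\qquad a_0=\sqrt{\frac\eps{1-\eps}},\qquad a=(1+2\beta)a_0,\qquad \sigma=\frac{\beta^2}{16} . \]
Note that $a^2\le(1+\eta)(1-2\eta)\le1-\eta$. For $0<\theta<\pi$ we define
\[ \chi(\theta)=2\arctan\left(a\tan\frac\theta2\right) , \]
so that $0<\chi(\theta)<\theta$. All implied constants in this section depend on $\eta$ only.

First we find many pairs of elements whose vectors are far apart. Next we describe the directions that separate one such pair. We then pass from pairs to large sets, and from large sets to a partition.

\subsection{Distant Pairs}

To avoid nearly antipodal pairs, we tilt all vectors toward a new unit vector $\mathbf e$, orthogonal to them. With $b=\beta/4$, let
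\[ \tilde u_x=\sqrt{1-b}\;u_x+\sqrt b\;\mathbf e,\qquad
v_i=\sqrt{1-b}\;\frac{w_i}{\|w_i\|}+\sqrt b\;\mathbf e\quad(w_i\ne0) . \]
Let $\psi_i=\arccos\|w_i\|$. Tilting does not decrease inner products of unit vectors, so
\begin{equation}\label{e:cap}
\angle(\tilde u_x,v_i)\le\psi_i\quad\text{whenever } i\preceq x .
\end{equation}

\begin{mydef}
Let $T=\{i:w_i\ne0,\ \psi_i\le a/\sigma\}$. An ordered pair $(i,j)\in T^2$ is \textbf{distant} if $\theta=\angle(v_i,v_j)$ satisfies
\[ \sin\theta\ge\sigma\qquad\text{and}\qquad\chi(\theta)\ge\psi_i+\psi_j+\sigma a . \]
\end{mydef}

\begin{mylem}\label{l:pairs}
There are at least $\sigma n^2$ distant pairs.
\end{mylem}

\begin{proof}
Choose $i$ and $j$ independently, giving each element $l$ a probability proportional to $\|w_l\|$. Let $\theta=\angle(v_i,v_j)$. Since $\sum_lw_l=0$, we have $\E\cos\theta=b$. Let $S=\sum_l\cos^2\psi_l\ge(1-\eps)n$. By the Cauchy--Schwarz inequality,
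\[ \E\cos(\psi_i+\psi_j)=\frac{S^2-\left(\sum_l\cos\psi_l\sin\psi_l\right)^2}{\left(\sum_l\cos\psi_l\right)^2}
\ge\frac{S^2-S(n-S)}{nS}\ge1-2\eps . \]

Put $a_1=(1+\beta)a_0$ and $\rho=(1-a_1^2)/(1+a_1^2)$. The function $f(s)=(s-\rho)/(1-\rho s)$ is an increasing convex bijection of $[-1,1]$, and it satisfies
\begin{equation}\label{e:mob}
\frac{1-f(s)}{1+f(s)}=\frac1{a_1^2}\cdot\frac{1-s}{1+s} .
\end{equation}
In particular, $f(1-2\eps)=(a_1^2-a_0^2)/(a_1^2+a_0^2)\ge\beta/2$. By Jensen's inequality, the variable
\[ Z=f(\cos(\psi_i+\psi_j))-\cos\theta \]
has mean at least $\beta/4$. Since $Z\le2$, we have $Z\ge\beta/8$ with probability at least $\beta/16$. No pair has probability above $4/n^2$, because $\sum_l\|w_l\|\ge S\ge n/2$. Hence $Z\ge\beta/8$ for at least $\beta n^2/64$ pairs.

Take such a pair. Then $-1+2b\le\cos\theta\le1-\beta/8$, so $\sin\theta\ge\beta/8\ge\sigma$. From $Z\ge0$ and \eqref{e:mob} we get
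\[ \psi_i+\psi_j\le2\arctan\left(a_1\tan\frac\theta2\right) . \]
For $0\le s\le1$, the derivative of $2\arctan(s\tan(\theta/2))$ with respect to $s$ is at least $\sin\theta$. Therefore,
\[ \chi(\theta)-\psi_i-\psi_j\ge(a-a_1)\sin\theta\ge\beta^2a_0/8\ge\sigma a . \]

Finally, $\sum_l\psi_l^2\le(\pi^2/4)\eps n\le3a^2n$, so at most $3\sigma^2n$ elements have $\psi_l>a/\sigma$. Removing the pairs that contain one of them leaves at least $(\beta/64-6\sigma^2)n^2\ge\sigma n^2$ pairs.
\end{proof}

\subsection{Separating One Pair}

\begin{mylem}\label{l:cone}
Let $v,v'$ be unit vectors at an angle $\theta\in(0,\pi)$, let $p,p'\ge0$ and $z>0$, and put
\[ h=\frac{pv-p'v'}{\sin\theta},\qquad N=\sqrt{\|h\|^2+z^2} . \]
Suppose that
\[ \min\{p,p'\}\ge\frac{az}{\sqrt{1-a^2}}\qquad\text{or}\qquad\max\{p,p'\}\ge\frac{2az}{1-a^2} . \]
Then,
\[ \arcsin\frac{h\cdot v}N-\arcsin\frac{h\cdot v'}N\ge\chi(\theta) . \]
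\end{mylem}

\begin{proof}
Write $\chi=\chi(\theta)$. We work in $\mathbb R^3$, and obtain $y$ by adding to $h$ a vector of length $z$ orthogonal to $v$ and $v'$. The claim is that
\begin{equation}\label{e:cone}
\angle(y,v')-\angle(y,v)\ge\chi .
\end{equation}
Consider the spherical caps of angular radius $\chi/2$ around $v$ and $v'$. A nonzero vector $y$ satisfies \eqref{e:cone} if and only if $y\cdot u\ge y\cdot u'$ for all $u$ in the first cap and $u'$ in the second. So the solutions of \eqref{e:cone}, together with $0$, form a convex cone. It contains $v$ and $-v'$, because $\chi<\theta$. Thus increasing $p$ or $p'$ preserves \eqref{e:cone}. By symmetry, only two cases remain. Let $\tau=\tan(\theta/2)$.

Suppose that $p=p'=az/\sqrt{1-a^2}$. Then $h\cdot v=-h\cdot v'=p\tau$ and $\|h\|^2=p^2(1+\tau^2)$. Hence
\[ N^2-(h\cdot v)^2=p^2+z^2=p^2/a^2 , \]
and the two arcsines are $\pm\arctan(a\tau)=\pm\chi/2$.

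Suppose that $p=2az/(1-a^2)$ and $p'=0$. The angle $\xi=\angle(y,v)<\pi/2$ has $\tan\xi=(1-a^2)\sin\theta/(2a)$. Therefore,
\[ \cos\chi-\cos\theta=\frac{2(1-a^2)\tau^2}{(1+a^2\tau^2)(1+\tau^2)}=\tan\xi\,\sin\chi , \]
which gives $\cos(\xi+\chi)=\cos\xi\cos\theta=\cos\angle(y,v')$. This value exceeds $-\cos\xi$, so $\xi+\chi$ is not in $[\pi,\pi+\xi]$. Hence $\xi+\chi<\pi$ and $\angle(y,v')=\xi+\chi$.
\end{proof}

\subsection{Separating Two Large Sets}

For $N>0$, let $\varphi_N(s)=\arcsin(s/N)$, extended by $\pm\pi/2$ outside $[-N,N]$. Let $t$ be a parameter and put
\[ \delta=e^{-(1+\beta)t^2/2} . \]

\begin{mydef}
A vector $g$ is \textbf{$N$-separating} if there are sets $I,J\subseteq T$, with at least $\delta n$ elements each, such that
\[ \varphi_N(g\cdot v_i)-\psi_i>\varphi_N(g\cdot v_j)+\psi_j\qquad\text{for all } i\in I,\ j\in J . \]
We denote by $\pi_N$ the probability that a standard Gaussian vector is $N$-separating.
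\end{mydef}

The next lemma is the main step. Given a distant pair $(i,j)$, we move $g$ in the plane of $v_i$ and $v_j$ until $i$ is just inside the top $\delta n$ projections and $j$ is just inside the bottom $\delta n$. The separation of the pair then passes to two large sets. Moreover, few pairs can lead to the same $g$, so the vectors obtained in this way fill a large set.

\begin{mylem}\label{l:sep}
There is $t_0=t_0(\eta)$ such that, for every $t\ge t_0$, some $N$ satisfies both
\[ \pi_N\ge e^{-O(t^2)}\qquad\text{and}\qquad
\pi_N\ge\frac1\delta\exp\left(\frac{t^2}{2a^2}-\frac{N^2}2-O(t)\right) . \]
\end{mylem}

\begin{proof}
Divide $T$ into $O(1)$ classes, in each of which $\psi_i$ varies by at most $\sigma a/4$. Discard the classes with fewer than $\delta n$ elements. If $t_0$ is large, at least $\sigma n^2/2$ distant pairs remain.

Let $m=\lceil\delta n\rceil$. For a remaining element $i$, let $D_i(g)$ be $g\cdot v_i$ minus the $m$th largest of the numbers $g\cdot v_l$, with $l$ in the class of $i$. The function $D_i$ is $2$-Lipschitz. In each class at most $m-1$ elements have $D_i(g)>0$, so
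\begin{equation}\label{e:few}
|\{i:D_i(g)>0\}|=O(\delta n)\qquad\text{for every } g .
\end{equation}

\textbf{Choosing a fixed point.}
Let $K=4/\eta$. A \emph{triple} $(i,j,y)$ consists of a remaining distant pair and a vector $y$ orthogonal to the plane $\Pi$ spanned by $v_i$ and $v_j$. We measure sets of triples by counting pairs and using the standard Gaussian measure for $y$. The total mass is at least $\sigma n^2/2$.

Given a triple, let $\theta=\angle(v_i,v_j)$. For $(p,p')\in[0,Kt]^2$, put $h=(pv_i-p'v_j)/\sin\theta$. Then $\|h\|\le L$, where $L=2Kt/\sigma=O(t)$. Consider the map that sends $(p,p')$ to the point of $[0,Kt]^2$ nearest to
\[ \big(\,p+3-D_i(y+h),\ \ p'+3-D_j(-y-h)\,\big) . \]
By Brouwer's theorem it has a fixed point. We attach to the triple the lexicographically first one, which depends measurably on $y$. At this point, $p<Kt$ implies $D_i(y+h)\ge3$, and $p>0$ implies $D_i(y+h)\le3$.

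The \emph{disc} of the triple is the set of vectors $y+h'$ with $h'\in\Pi$ and $\|h'-h\|\le1$. For $g$ in the disc,
\begin{equation}\label{e:fix}
p<Kt\ \Rightarrow\ D_i(g)>0,\qquad\qquad p>0\ \Rightarrow\ D_i(g)\le5 .
\end{equation}
The same holds for $p'$ and $D_j(-g)$.

\textbf{Most triples have $p,p'>t$.}
Fix $j$. Let $\mu_j$ be the product of the standard Gaussian measure on $v_j^\perp$ and the length measure on the segment $\{sv_j:|s|\le L+1\}$. By \eqref{e:few},
\[ \sum_i\mu_j\{g:D_i(g)>0\}=O(t\delta n) . \]
Suppose that a triple $(i,j,y)$ has $p\le t$. By \eqref{e:fix}, $D_i>0$ on its disc. The component of $h$ orthogonal to $v_j$ has length $p$. So the factor of $\mu_j$ on $\Pi$ gives the disc a measure of at least
\[ \pi\cdot(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-(t+1)^2/2} . \]
Integrating over $y$ and summing over $i$ and $j$, we see that the triples with $p\le t$ have mass $O(t\delta e^{(t+1)^2/2}n^2)$. This is below $\sigma n^2/8$ if $t_0$ is large. The same bound holds for $p'\le t$. Thus the triples with $p,p'>t$ have mass at least $\sigma n^2/4$.

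Call such a triple \emph{interior} if $p,p'<Kt$, and \emph{extreme} otherwise. The kind of the triple and the integer $s=\lfloor\|h\|^2\rfloor$ can be chosen in $O(t^2)$ ways. We fix a choice shared by triples of mass $\Omega(n^2/t^2)$, and keep only these triples. Put
\[ z=\begin{cases}t\sqrt{1-a^2}/a&\text{in the interior case,}\\ 2t/a&\text{in the extreme case,}\end{cases}
\qquad\qquad N^2=s+z^2 . \]
In both cases $z\ge\sqrt\eta\,t/a\ge\sqrt\eta\,t$.

\textbf{The discs consist of $N$-separating vectors.}
For a triple that was kept, $0<z^2-1<N^2-\|h\|^2\le z^2$. In the interior case $\min\{p,p'\}>t=az/\sqrt{1-a^2}$. In the extreme case $\max\{p,p'\}=Kt\ge2az/(1-a^2)$. So Lemma \ref{l:cone}, with $\sqrt{N^2-\|h\|^2}$ in place of $z$, gives
\[ \varphi_N(h\cdot v_i)-\varphi_N(h\cdot v_j)\ge\chi(\theta)\ge\psi_i+\psi_j+\sigma a . \]

Let $g$ be in the disc. Let $I$ consist of $m$ elements $l$ with the largest $g\cdot v_l$ in the class of $i$, and let $J$ consist of $m$ elements with the smallest in the class of $j$. By \eqref{e:fix},
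\[ g\cdot v_l\ge h\cdot v_i-6\quad(l\in I),\qquad\qquad g\cdot v_{l'}\le h\cdot v_j+6\quad(l'\in J) . \]
For $|r|\le\|h\|+6$ we have $N^2-r^2\ge z^2-O(t)\ge z^2/4$, so $\varphi_N'(r)\le2/z$. Therefore,
\[ \varphi_N(g\cdot v_l)-\varphi_N(g\cdot v_{l'})-\psi_l-\psi_{l'}\ge\sigma a-\frac{24}z-\frac{\sigma a}2 . \]
This is positive once $t>48/(\sigma\sqrt\eta)$, so $g$ is $N$-separating.

\textbf{Counting.}
For each pair $(i,j)$, let $U_{ij}$ be the union of the discs of its kept triples. A unit disc centered at $h$ has Gaussian measure at least $\frac12e^{-(\|h\|+1)^2/2}\ge e^{-s/2-O(t)}$ in $\Pi$. Hence, for a standard Gaussian vector $g$,
\begin{equation}\label{e:count}
\sum_{i,j}\Pr(g\in U_{ij})\ge n^2e^{-s/2-O(t)} .
\end{equation}
It follows that
\[ \pi_N\ge e^{-s/2-O(t)}=e^{z^2/2-N^2/2-O(t)} . \]
As $s=O(t^2)$, this gives the first bound. In the extreme case it also gives the second, since $z^2/2=2t^2/a^2\ge t^2/(2a^2)+\ln(1/\delta)$.

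In the interior case, every $g\in U_{ij}$ has $D_i(g)>0$ and $D_j(-g)>0$. By \eqref{e:few}, each $g$ lies in $O(\delta^2n^2)$ of the sets $U_{ij}$. So \eqref{e:count} gives
\[ \pi_N\ge\delta^{-2}e^{z^2/2-N^2/2-O(t)} . \]
Here $z^2/2=t^2/(2a^2)-t^2/2$ and $\delta^{-1}\ge e^{t^2/2}$, and the second bound follows.
\end{proof}

\subsection{The Upper Bound}

We round the vector partition as follows. Draw a standard Gaussian vector $g$ and sort $M_P$ by the values $g\cdot u_x$. Among the partitions of this list into an initial and a final segment, return one of least weight. Sorting by $g\cdot\tilde u_x$ gives the same order.

\begin{myteo}\label{t:main}
For every $0<\eta<1/2$ there is $c_\eta>0$ with the following property. Let $P$ be a poset of size $n$ and frequency at most $k$, and let $0<\eps\le1/2-\eta$. If $\bL(P)\le\eps n$, then
\[ R(P)+1\le\left(1-c_\eta\,k^{-(1+\eta)\frac{\eps}{1-\eps}}\right)n . \]
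For fixed $\eta$, a partition whose weight obeys this bound can be found in randomized polynomial time.
\end{myteo}

\begin{proof}
Let $t=\max\{t_1,(1+\beta)a\sqrt{2\ln k}\}$, where $t_1\ge t_0$ depends only on $\eta$. Take $N$ from Lemma \ref{l:sep}. We have
\[ \frac{t^2}{2a^2}-\ln k\ge\frac{t^2}{2a^2}\left(1-\frac1{(1+\beta)^2}\right)\ge\frac{\beta t^2}2 . \]
So, if $t_1$ is large,
\begin{equation}\label{e:pi}
\pi_N\ge4k\delta^{-1}e^{-N^2/2} .
\end{equation}

Call $i\in T$ \emph{regular} if, for every maximal $x\succeq i$, the projection of $g$ on the span of $v_i$ and $\tilde u_x$ has length at most $N$. A standard Gaussian vector in dimension at most two is longer than $N$ with probability at most $e^{-N^2/2}$. Hence $i$ is irregular with probability at most $ke^{-N^2/2}$. By Markov's inequality and \eqref{e:pi}, there are $\delta n/2$ or more irregular elements with probability at most $\pi_N/2$. Thus, with probability at least $\pi_N/2$, the vector $g$ is $N$-separating and each of its sets $I,J$ has at least $\delta n/2$ regular elements.

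Let $i$ be regular and let $x\succeq i$ be maximal. By adding an orthogonal component to the projection above, in an extra dimension if needed, we get a vector $g'$ of length $N$. It satisfies $\varphi_N(g\cdot v_i)=\pi/2-\angle(g',v_i)$, and likewise for $\tilde u_x$. The triangle inequality for angles and \eqref{e:cap} give
\[ |\varphi_N(g\cdot\tilde u_x)-\varphi_N(g\cdot v_i)|\le\psi_i . \]
So every maximal element above a regular element of $I$ has a larger projection than every maximal element above a regular element of $J$. One of the partitions examined therefore has at least $\delta n/2$ private elements on each side. By \eqref{e:priv}, its weight is at most $(1-\delta/2)n$.

Finally, $\delta\ge e^{-t_1^2}k^{-(1+\beta)^3a^2}$ and $(1+\beta)^3a^2\le e^{7\beta}a_0^2\le(1+\eta)a_0^2$. This proves the inequality. We may assume that $k\le n$, so one trial succeeds with probability $e^{-O(t^2)}\ge(2n)^{-O(1)}$, and polynomially many trials suffice.
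\end{proof}

\section{Posets with Large Packing Radius}

We now construct posets of small vector discordancy whose packing radius is close to $n$. The same construction is used for the sharpness of Theorem \ref{t:main} and for the hardness result. It samples $k$ neighbors of a common point, as is done for vertex expansion in \cite{lrv}.

\subsection{The Poset of a Random Pair}

Let $(\by,\bx)$ be a pair of random variables with values in finite sets, and let $\zeta>0$ be small. Form a random tuple $(\by,\bx_1,\dots,\bx_k)$, where the $\bx_r$ are drawn independently from the law of $\bx$ given $\by$. Let $W$ be the size of the product set in which this tuple takes its values.

\begin{mydef}
The \textbf{poset of the pair} has the values of $\bx$ as its maximal elements. For each tuple $(y,x_1,\dots,x_k)$, of probability $p$, it has $\lfloor pW/\zeta\rfloor$ further elements, lying below $x_1,\dots,x_k$ and comparable to no other element.
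\end{mydef}

This poset has frequency at most $k$. The tuple of a uniformly chosen element is within total variation distance $O(\zeta)$ of the random tuple, the maximal elements being counted in the error. This remains true if each multiplicity is changed by at most one.

Given $0<\eta<1$ and $0<\gamma\le1$, put
\[ \kappa=(1-\eta)\gamma,\qquad\alpha=\frac{1+\gamma}{\eta\gamma},\qquad\alpha'=1+\frac1\kappa . \]
Then $\alpha,\alpha'>2$ and
\begin{equation}\label{e:exp}
\left(1-\frac1\alpha\right)\left(1-\frac1{\alpha'}\right)=\frac1{1+\gamma} .
\end{equation}

\begin{mylem}\label{l:mix}
Let $\zeta$ be small enough in terms of $\eta$, $\gamma$ and $k$. Suppose that
\begin{equation}\label{e:mix}
\E\,F(\bx)H(\by)\ge(\E F(\bx))^{\alpha}\,(\E H(\by))^{\alpha'}-\zeta
\end{equation}
for all functions $F,H$ with values in $[0,1]$. Then the poset $P$ of the pair, of size $n$, satisfies
\[ R(P)+1\ge\left(1-2^{1+3/\eta}k^{-\kappa}\right)n . \]
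\end{mylem}

\begin{proof}
Let $(A,B)$ be a partition, named so that $\Pr(\bx\in A)\ge1/2$. Let $h(y)=\Pr(\bx\in A\mid\by=y)$. Then
\[ \mathrm{pr}(B)/n\le\E(1-h(\by))^k+O(\zeta) . \]
Put $\mu(\tau)=\Pr(h(\by)\le\tau)$. Applying \eqref{e:mix} to the indicators of $A$ and of $\{h\le\tau\}$, we get $2^{-\alpha}\mu(\tau)^{\alpha'}\le\tau\mu(\tau)+\zeta$. According to which term on the right is larger,
\[ \mu(\tau)\le(2^{\alpha+1}\tau)^\kappa\qquad\text{or}\qquad\mu(\tau)\le(2^{\alpha+1}\zeta)^{1/\alpha'} . \]
Now let $\tau$ be the least of $k$ independent uniform points of $[0,1]$. Then $\E(1-h(\by))^k=\E\mu(\tau)$, and $\E\tau^\kappa\le(k+1)^{-\kappa}$ by concavity. Also, $(\alpha+1)\kappa\le3/\eta$. So $\mathrm{pr}(B)/n$ is at most $2^{3/\eta}k^{-\kappa}$ plus a term that tends to zero with $\zeta$. The result follows from \eqref{e:priv}.
\end{proof}

In the next two theorems it suffices to reach discordancy $(\eps+o(1))n$ as $\zeta\to0$. Indeed, $k$ is fixed, so running the construction with a slightly smaller $\eps$ changes $k^{-\kappa}$ by a factor less than $2$.

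\subsection{The Gaussian Case}

We use Borell's reverse hypercontractive inequality \cite{bor} in its two-function form (see \cite{mos}). Let $X,Y$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $r$ times the identity. If $p,p'\in(0,1)$ and $(1-p)(1-p')\ge r^2$, then all nonnegative measurable $F,H$ satisfy
\begin{equation}\label{e:bor}
\E\,F(X)H(Y)\ge(\E F(X)^p)^{1/p}\,(\E H(Y)^{p'})^{1/p'} .
\end{equation}
The example is a discretized sphere, in the manner of Feige and Schechtman \cite{fs}.

\begin{myteo}\label{t:gap}
For every $0<\eta<1$ there is $C_\eta$ with the following property. For all $0<\eps\le1/2$ and $k\ge1$, some poset $P$ of frequency at most $k$, and of some size $n$, satisfies
\[ \bL(P)\le\eps n\qquad\text{and}\qquad R(P)+1\ge\left(1-C_\eta\,k^{-(1-\eta)\frac\eps{1-\eps}}\right)n . \]
\end{myteo}

\begin{proof}
Take $r=\sqrt{1-\eps}$ and $\gamma=\eps/(1-\eps)$, so that $r^2=1/(1+\gamma)$. Let $Q$ be an odd measurable map from $\mathbb R^d\setminus\{0\}$ to a finite set of unit vectors, with $\|Q(X)-X/\|X\|\,\|\le1/d$. Put $\bx=Q(X)$ and $\by=Q(Y)$.

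By \eqref{e:exp} we can use \eqref{e:bor} with $p=1/\alpha$ and $p'=1/\alpha'$. Since $F^p\ge F$ and $H^{p'}\ge H$ for functions with values in $[0,1]$, we obtain \eqref{e:mix}. Lemma \ref{l:mix} gives the bound on $R(P)$ for the poset of the pair.

Put $u_x=x$. For an element with tuple $(y,x_1,\dots,x_k)$, put $w_i=(r-\zeta)y$ if $y\cdot x_l\ge r-\zeta$ for all $l$. Put $w_i=0$ for all other elements. Negating a tuple preserves its probability, so $\sum_iw_i=0$ and this is a vector partition. By the law of large numbers, $\by\cdot\bx\to r$ in probability as $d\to\infty$. For large $d$ the discordancy is therefore at most $(\eps+O(\zeta))n$.
\end{proof}

\subsection{The Small-Set Expansion Case}

Let $G$ be a regular edge-weighted graph with vertex set $V$. The density of $S\subseteq V$ is $|S|/|V|$. Its expansion is the probability that one step of the random walk, from a uniform vertex of $S$, leaves $S$. The \textbf{Small-Set Expansion Hypothesis} of Raghavendra and Steurer \cite{rs} states that for every $\nu>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish:
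\begin{itemize}
\item[(Y)] some set of density $\delta$ has expansion at most $\nu$;
\item[(N)] every set of density $\delta$ has expansion at least $1-\nu$.
\end{itemize}
We may assume that $\delta|V|\ge2$. We may also assume that $\delta\le\nu$, since otherwise a random set violates (N) in every large graph.

In case (N), if $U$ has density at most $M\delta$, with $M\ge1$, then
\begin{equation}\label{e:sse}
\Pr(\text{a random edge has both ends in }U)\le2M^2\nu\delta .
\end{equation}
To see this, enlarge $U$ to density at least $\delta$ and apply (N) to a random subset of $U$ of density $\delta$. This subset contains any given edge of $U$ with probability at least $1/(2M^2)$.

For $0<\eps\le1/2$, define
\[ \lambda_0=\ln\frac2{1+\eps},\qquad\lambda_1=\ln\frac2{1-\eps},\qquad s=\sqrt{\lambda_1/\lambda_0},\qquad\gamma^*(\eps)=\frac{s-1}2 . \]
Then $0<\gamma^*(\eps)<1$, and $\gamma^*(\eps)\sim\eps/(2\ln2)$ as $\eps\to0$.

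The reduction below uses unordered tuples of vertices with erased entries. This idea is due to Raghavendra, Steurer and Tulsiani \cite{rst}, and is also used in \cite{man18}. We analyze it one coordinate at a time by a Taylor expansion, following the method of De, Mossel and Neeman \cite{dmn}.

\begin{myteo}\label{t:hard}
Assume SSEH. For every $0<\eta<1$ there is $C_\eta$ such that, for all fixed $0<\eps\le1/2$ and $k\ge1$, there is a polynomial time reduction from an NP-hard problem to posets $P$ of frequency at most $k$, in which, with $n=|P|$:
\begin{itemize}
\item positive instances give $\Lambda^*(P)\le\eps n$;
\item negative instances give $R(P)+1\ge\left(1-C_\eta\,k^{-(1-\eta)\gamma^*(\eps)}\right)n$.
\end{itemize}
\end{myteo}

\begin{proof}
Let $\gamma=\gamma^*(\eps)$. We first fix a small $\zeta$, then a small $\nu\le\zeta$, and take $\delta$ from the hypothesis.

\textbf{The construction.}
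Define a pair $(Y,X)$ as follows. Choose $v\in V$ uniformly. With probability $1/s^2$, put $Y=(v,\text{firm})$ and $X=v$. Otherwise put $Y=(v,\text{loose})$, and let $X$ be $v$ with probability $1/(1+s)$ and the erasure symbol $\bot$ with the remaining probability. Thus $\Pr(X\ne\bot)=1/s$.

If a function $f$ has $f(\bot)=0$, then
\[ \E\Var(f(X)\mid Y)=\left(1-\frac1{s^2}\right)\frac s{(1+s)^2}\,\E f(v)^2=\frac{s-1}{s+1}\,\E f(X)^2\ge\frac\gamma{1+\gamma}\Var f(X) . \]
Hence $\Var\E(f(X)\mid Y)\le\Var f(X)/(1+\gamma)$, and adding a constant to $f$ does not affect this. So all functions $f_1,f_2$ satisfy
\begin{equation}\label{e:cor}
\operatorname{Cov}(f_1(X),f_2(Y))^2\le\frac{\Var f_1(X)\,\Var f_2(Y)}{1+\gamma} .
\end{equation}

Let $D=\lceil\lambda_1/\delta\rceil$ and $D'=\lceil\zeta/\delta\rceil$. Take independent pairs $(Y_l,X_l)$, for $1\le l\le D+D'$. The first $D$ are copies of $(Y,X)$. In the last $D'$, the two members are independent, with the laws of $Y$ and $X$. Move the vertex of each $Y_l$ and each $X_l$ by an independent step of the random walk, keeping marks and erasures. Call the results $Y_l'$ and $X_l'$. Since $G$ is regular, they also have the laws of $Y$ and $X$.

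Let $\by$ be the multiset of the $Y_l'$ and $\bx$ the multiset of the $X_l'$. Let $P$ be the poset of this pair. As $D$, $D'$ and $k$ are constants, $P$ can be built in polynomial time, with each multiplicity computed to within one.

\textbf{Case (Y).}
Let $S$ be the given set. Let $A$ consist of the values of $\bx$ that contain a vertex of $S$, and let $B$ consist of the others. The multiset $\by$ has a firm entry in $S$ with probability
\[ 1-(1-\delta/s^2)^{D+D'}\ge1-e^{-\lambda_0}=\frac{1-\eps}2 . \]
It has no entry in $S$ with probability
\[ (1-\delta)^{D+D'}\ge e^{-\lambda_1}-O(\zeta)=\frac{1-\eps}2-O(\zeta) . \]
The first event forces $\bx\in A$ and the second forces $\bx\in B$, unless some step enters or leaves $S$, or one of the last $D'$ pairs involves a vertex of $S$. These exceptions have probability at most $4(D+D')\nu\delta+2D'\delta=O(\zeta)$.

Each $(\by,\bx_r)$ has the law of $(\by,\bx)$. By the union bound, both $A$ and $B$ have at least $((1-\eps)/2-O(k\zeta))n$ private elements. By \eqref{e:priv} and Theorem \ref{t:df}, $\Lambda^*(P)\le(\eps+O(k\zeta))n$.

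\textbf{Case (N).}
By Lemma \ref{l:mix}, it is enough to prove \eqref{e:mix}. For $0\le l\le D$, let
\[ F_l=\E(F(\bx)\mid X_1,\dots,X_l),\qquad H_l=\E(H(\by)\mid Y_1,\dots,Y_l) , \]
and write $\Delta F_l=F_l-F_{l-1}$ and $\Delta H_l=H_l-H_{l-1}$. Let $\Phi(p,p')=p^\alpha(p')^{\alpha'}$ on $[0,1]^2$. Given the first $D$ pairs, $\bx$ and $\by$ are independent. Therefore,
\[ \E\,F(\bx)H(\by)=\E\,F_DH_D\ge\E\,\Phi(F_D,H_D) . \]

Condition on the first $l-1$ pairs. Then $\Delta F_l$ and $\Delta H_l$ are functions of $X_l$ and of $Y_l$, respectively, with mean zero. Expand $\Phi(F_l,H_l)$ to second order around $(F_{l-1},H_{l-1})$. The linear term has mean zero. By \eqref{e:exp}, the second derivatives of $\Phi$ satisfy
\[ \Phi_{11},\Phi_{22}\ge0,\qquad\Phi_{11}\Phi_{22}=\frac{\Phi_{12}^2}{1+\gamma} . \]
So \eqref{e:cor} shows that the quadratic term has nonnegative mean.

Since $\alpha,\alpha'>2$, the second derivatives are uniformly continuous. Choose $\tau>0$ so that the remainder is at most $\zeta((\Delta F_l)^2+(\Delta H_l)^2)$ in absolute value whenever $|\Delta F_l|,|\Delta H_l|\le\tau$. In all cases it is bounded by a constant $C$ depending only on $\alpha$ and $\alpha'$. The expected squared increments of the two martingales add up to at most $1/2$. Summing over $l$, we get
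\begin{equation}\label{e:taylor}
\E\,\Phi(F_D,H_D)\ge\Phi(F_0,H_0)-\frac\zeta2-C\sum_{l=1}^D\big(\Pr(|\Delta F_l|>\tau)+\Pr(|\Delta H_l|>\tau)\big) .
\end{equation}
We claim that each probability in the sum is $O(\nu\delta)$. From here on, implied constants may depend on $\eps$, $\zeta$ and $\tau$, but not on $\nu$ or $\delta$.

Condition on $X_1,\dots,X_{l-1}$, and let
\[ f(z)=\E(F(\bx)\mid X_l'=z)-F_{l-1} . \]
Then $|f|\le1$ and $\Delta F_l=\Gamma f(X_l)$, where $\Gamma$ averages over one step of the walk and fixes $\bot$. As $\bx$ is a multiset, we obtain the same function $f$ if we condition on $X_r'$ instead, for any $r\ge l$. The variables $f(X_r')$ are thus the projections of $F(\bx)-F_{l-1}$ on at least $D'$ mutually orthogonal subspaces. By Bessel's inequality,
\[ \E f(X)^2\le1/D'\le\delta/\zeta . \]
In particular, $|f(\bot)|\le\tau$ when $\nu$ is small, because $\Pr(X=\bot)$ is a positive constant.

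The operator $\Gamma$ is a contraction in mean square. So the sets
\[ S_1=\{v\in V:|f(v)|>\tau/2\},\qquad S_2=\{v\in V:|\Gamma f(v)|>\tau\} \]
have density $O(\delta)$. A step from any vertex of $S_2$ enters $S_1$ with probability at least $\tau/2$. Applying \eqref{e:sse} to $S_1\cup S_2$, we find that $S_2$ has density $O(\nu\delta)$. This proves the claim for $\Delta F_l$. For $\Delta H_l$ we use the same argument on each of the two marks.

Since $D=O(1/\delta)$, the sum in \eqref{e:taylor} is $O(\nu)$. For small $\nu$ we obtain \eqref{e:mix}.
\end{proof}

\section{The Packing Radius of a Code}

We can now measure the accuracy of the formula $\bR(P)=n/2+\bL(P)/2-1$. Write
\[ \ell(k)=\frac{\ln\ln k}{\ln k} . \]

\begin{myteo}\label{t:ratio}
Fix $c>0$, and let $k$ be sufficiently large in terms of $c$.
\begin{enumerate}
\item If $c<2$, every poset of frequency at most $k$ satisfies
\begin{equation}\label{e:ratio}
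\bR(P)+1\le R(P)+1\le(2-c\,\ell(k))\,(\bR(P)+1) .
\end{equation}
A partition whose weight obeys the upper bound can be found in randomized polynomial time.
\item If $c>2$, some poset of frequency at most $k$ violates the upper bound in \eqref{e:ratio}.
\item If $c>4\ln2$ and SSEH holds, it is NP-hard to approximate $R(P)+1$ within the factor $2-c\,\ell(k)$ on posets of frequency at most $k$.
\end{enumerate}
\end{myteo}

\begin{proof}
Write $\ell=\ell(k)$, and note that $k^{-\ell}=1/\ln k=o(\ell)$. In each part, $\eta$ is chosen small in terms of $c$.

For the first part, the lower bound is Proposition \ref{p:low}. Put $\eps=(1-2\eta)\ell$. If $\bL(P)>\eps n$, every partition has weight at most
\[ n\le\frac2{1+\eps}\,(\bR(P)+1)\le(2-c\ell)(\bR(P)+1) . \]
Otherwise Theorem \ref{t:main} applies, and for large $k$,
\[ c_\eta\,k^{-(1+\eta)\eps/(1-\eps)}\ge c_\eta(\ln k)^{-1+\eta/2}\ge\ell . \]
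We obtain a partition of weight at most $(1-\ell)n\le(2-2\ell)(\bR(P)+1)$.

For the second part, use Theorem \ref{t:gap} with $\eps=(1+3\eta)\ell$. Then $(1-\eta)\eps/(1-\eps)\ge\ell$, so $R(P)+1\ge(1-o(\ell))n$. On the other hand, $\bR(P)+1\le(1+\eps)n/2$. The ratio is at least $2-2\eps-o(\ell)$, which exceeds $2-c\ell$.

For the third part, use Theorem \ref{t:hard} with $\eps=(1+3\eta)(2\ln2)\ell$. For large $k$ we have $(1-\eta)\gamma^*(\eps)\ge\ell$. So it is NP-hard to distinguish $R(P)+1\le(1+\eps)n/2$ from $R(P)+1\ge(1-o(\ell))n$. Again the ratio is at least $2-2\eps-o(\ell)>2-c\ell$.
\end{proof}

For a nonzero linear code $\mathcal C\subseteq\mathbb F_q^n$, let $\bR_{d_P}(\mathcal C)$ be the least value of $\bR(\langle\supp v\rangle)$ over its nonzero words. It can be computed in time polynomial in $n$ and $|\mathcal C|$.

\begin{mycor}
Let $c<2$ and let $k$ be sufficiently large in terms of $c$. Suppose that $\langle\supp v\rangle$ has frequency at most $k$ for every nonzero $v\in\mathcal C$. Then,
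\[ \bR_{d_P}(\mathcal C)+1\le R_{d_P}(\mathcal C)+1\le(2-c\,\ell(k))\,(\bR_{d_P}(\mathcal C)+1) . \]
Under SSEH, for $c'>4\ln2$ and large $k$, it is NP-hard to approximate $R_{d_P}(\mathcal C)+1$ within $2-c'\ell(k)$ for such codes, even in dimension one.
\end{mycor}

\begin{proof}
Apply \eqref{e:ratio} to each nonzero code-word, take minima, and use Theorem \ref{t:df}. For the last statement, the code spanned by the all-ones vector has packing radius $R(P)$.
\end{proof}

\begin{myexe}
Suppose that every antichain of $P$ with a common lower bound has at most $k$ elements. The maximal elements of an ideal form an antichain, so every ideal of $P$ has frequency at most $k$. If $k$ is large, the corollary then applies to every linear code in this metric.
\end{myexe}

\begin{thebibliography}{99}

\bibitem{bgl} R. A. Brualdi, J. S. Graves, and K. M. Lawrence, ``Codes with a poset metric,'' \emph{Discrete Math.}, vol. 147, 1995.

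\bibitem{mpf} R. A. Machado, J. A. Pinheiro, and M. Firer, ``Characterization of metrics induced by hierarchical posets,'' arXiv:1508.00914, 2015.

\bibitem{df} R. G. L. D'Oliveira and M. Firer, ``The packing radius of a code and partitioning problems: the case for poset metrics,'' arXiv:1301.5915, 2013.

\bibitem{pf} J. A. Pinheiro and M. Firer, ``Canonical form of linear subspaces and coding invariants: the poset metric point of view,'' arXiv:1706.09996, 2017.

\bibitem{bicov} A. Bhangale, R. Gandhi, M. T. Hajiaghayi, R. Khandekar, and G. Kortsarz, ``Bi-covering: covering edges with two small subsets of vertices,'' \emph{SIAM J. Discrete Math.}, vol. 31, 2017.

\bibitem{man18} P. Manurangsi, ``Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis,'' \emph{Algorithms}, vol. 11, 2018.

\bibitem{lrv} A. Louis, P. Raghavendra, and S. Vempala, ``The complexity of approximating vertex expansion,'' in \emph{Proc. FOCS}, 2013.

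\bibitem{fhl} U. Feige, M. T. Hajiaghayi, and J. R. Lee, ``Improved approximation algorithms for minimum weight vertex separators,'' \emph{SIAM J. Comput.}, vol. 38, 2008.

\bibitem{man26} P. Manurangsi, ``Improved approximation algorithm for maximum balanced biclique,'' arXiv:2604.27141, 2026.

\bibitem{kms} D. Karger, R. Motwani, and M. Sudan, ``Approximate graph coloring by semidefinite programming,'' \emph{J. ACM}, vol. 45, 1998.

\bibitem{hal} E. Halperin, ``Improved approximation algorithms for the vertex cover problem in graphs and hypergraphs,'' \emph{SIAM J. Comput.}, vol. 31, 2002.

\bibitem{aks} P. Austrin, S. Khot, and M. Safra, ``Inapproximability of vertex cover and independent set in bounded degree graphs,'' \emph{Theory Comput.}, vol. 7, 2011.

\bibitem{gjs} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol. 1, 1976.

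\bibitem{bor} C. Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol. 180, 1982.

\bibitem{mos} E. Mossel, K. Oleszkiewicz, and A. Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol. 23, 2013.

\bibitem{fs} U. Feige and G. Schechtman, ``On the optimality of the random hyperplane rounding technique for MAX CUT,'' \emph{Random Structures Algorithms}, vol. 20, 2002.

\bibitem{rs} P. Raghavendra and D. Steurer, ``Graph expansion and the unique games conjecture,'' in \emph{Proc. STOC}, 2010.

\bibitem{rst} P. Raghavendra, D. Steurer, and M. Tulsiani, ``Reductions between expansion problems,'' in \emph{Proc. CCC}, 2012.

\bibitem{dmn} A. De, E. Mossel, and J. Neeman, ``Majority is stablest: discrete and SoS,'' in \emph{Proc. STOC}, 2013.

\end{thebibliography}

\end{document}
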